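# Sharp Asymptotic Limits for Sketching Origin-Destination Flow Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Conditional Random Sampling (CRS) sketch estimates each entry of an origin-destination flow matrix from the sketches of two routers. Since every flow enters and leaves the network exactly once, the other routers also hold information about that entry. We ask how much could be gained by redesigning all the sketches and decoding them jointly.

We consider $N$ flows spread equally over $\ell$ ingress and $\ell$ egress routers, which share randomness and export $B$ bits in total, with $B\gg\ell^2\log\ell$ and $N\gg\ell B$. As $\ell$ grows, the least worst-case mean squared error for the normalized matrix is $(2+o(1))(\log_2\ell)/B$. A compressed CRS sketch with pairwise decoding attains it. Unlimited broadcast interaction gains a factor of $2+o(1)$.

For every fixed $\ell$, we find the exact leading constants, with and without interaction, when the routers on each side may pool their data. Without pooling, but with a public list of the active flows, coordinated sampling is within a factor $1/0.99$ of the best sketch. The case $\ell=2$ gives the exact leading constant for estimating a binary correlation from two simultaneous messages.

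## 1 Introduction

The flow matrix of a network records how many flows travel from each ingress router to each egress router. Operators use it for provisioning and for diagnosing faults. A router that sees only flow labels cannot compute even its own row or column, so routers export short summaries from which a collector estimates the matrix.

Zhao, Hua, Lall, Li, Wang and Xu [18] proposed the Conditional Random Sampling (CRS) sketch [10] for this task. They point out that a linear number of sketches must serve a quadratic number of pairs, and their estimator treats each pair in isolation. The pairs are not unrelated, however. The ingress routers partition one set of flows, and the egress routers partition the same set. A better code might exploit this redundancy, or might describe many flows coarsely where CRS describes a few exactly. How far is pairwise CRS from the best possible way of measuring the whole matrix?

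In this paper we answer this question for the worst-case mean squared error at equal router loads. We assume that the budget pays for many samples per pair of routers and is far smaller than the number of flows. In a large network, CRS with shortened flow labels turns out to be optimal, including the leading constant. Interaction among the routers halves the error and can do no more.

The lower bounds come with explicit constants for every network size, and both constants are attained when each side of the network can pool its data. For interactive protocols this extends the binary theorem of Hadar, Liu, Polyanskiy and Shayevitz [6] to all alphabet sizes. For sketches the constant appears to be new even in the binary case. Its proof rests on an inequality between mutual information and the squared Frobenius norm of a covariance matrix (Lemma 4), which is our main technical contribution.

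Section 2 sets up the model. Section 3 analyzes compressed CRS, Section 4 proves the lower bounds, and Section 5 gives the schemes that match or nearly match them for fixed $\ell$. Section 6 reviews earlier work, and Section 7 concludes.

## 2 Problem Statement

There are $\ell\ge2$ ingress routers, $\ell$ egress routers, and $N$ flows with distinct labels from an arbitrarily large universe. Each flow has one ingress and one egress. Let $P_{ij}$ be the fraction of flows that go from $i$ to $j$. The network is *balanced* if every router carries $N/\ell$ flows. The routers know $N$ and $\ell$, and they share free random bits with the collector.

In a *sketching scheme*, each router sends the collector one message of fixed length, and the lengths total at most $B$ bits. In an *interactive scheme*, the routers take turns writing at most $B$ bits in total on a board that everyone reads. In both cases the collector outputs a matrix $\hat P$. The *risk* of a scheme is the supremum of $\mathrm E\|\hat P-P\|^2$ over balanced inputs. Norms and inner products are Euclidean (Frobenius for matrices), and $\log$ is binary.

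We distinguish three settings, in increasing order of power:

1. *Blind:* a router knows only the labels of its own flows. This is the setting of [18].
2. *Listed:* the set of $N$ active labels is also public.
3. *Pooled:* in addition, each ingress router knows the inputs of all ingress routers, and likewise on the egress side.

Let $u\in\mathbb R^\ell$ be the uniform distribution, and put $U=uu^{\top}$ and $v=1-1/\ell$. Note that $\|e_i-u\|^2=v$ for every standard basis vector $e_i$. With $D$ denoting relative entropy in bits, define

$$R(\delta)=D\big((1-\delta)u+\delta e_1\,\|\,u\big),\qquad \tau_\ell=\inf_{0<\delta\le1}\frac{R(\delta)}{\delta^2},\qquad \sigma_\ell=\inf_{0<\delta\le1}\frac{R(\delta)}{\delta^4}.$$

Our asymptotic statements concern the regime

$$\frac{B}{\ell^2\log\ell}\to\infty,\qquad \frac{N}{\ell B}\to\infty, \tag{1}$$

in which $\ell$ may be fixed or may grow. The following table gives our bounds on $B\times\text{risk}$ in this regime, up to a factor $1+o(1)$. Starred entries are proved for fixed $\ell$.

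| | Sketching | Interactive |
|---|---|---|
| Lower bound, all settings | $2v^2\sigma_\ell$ | $v^2\tau_\ell$ |
| Achieved, pooled | $2v^2\sigma_\ell$ (\*) | $v^2\tau_\ell$ (\*) |
| Achieved, listed | $2v^2\log\ell$ | $v^2\tau_\ell$ (\*) |
| Achieved, blind | $2(\log\ell+\log\log\ell+O(1))$ | $\log\ell+\log\log\ell+O(1)$ |

## 3 Compressed Conditional Random Sampling

### 3.1 The Algorithm

Let $h$ be a shared, fully random hash function from labels to $(0,1)$. A router runs CRS, keeping the flows with the smallest hash values. At export time it truncates the sample at a common threshold and replaces each label by a coarsely rounded hash value. Shortening samples in this way is a known idea [11, 14, 19]. We include an analysis because we need its leading constant.

The scheme does not need balance, provided that the loads are known in advance. Its parameter is the expected total sample size $m\le N$. Put

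$$\varepsilon=3\sqrt{\ell\ln m/m},\qquad M=1+\lceil m\log\ell\rceil .$$

A router that carries $\alpha N$ flows uses the cap $k=\lfloor(1+\varepsilon)m\alpha+\varepsilon m/\ell\rfloor$.

**Algorithm 1** Compressed CRS Sketch

```
run CRS, keeping the k+1 flows with the smallest hash values
sample := the kept flows f with h(f) < m/N
if size(sample) > k then
    export OVERFLOW
else
    export the multiset of cells ceil(M * h(f) * N/m), f in sample
end if
```

**Algorithm 2** Pairwise Estimate

```
INPUT: the multisets of ingress i and egress j, of sizes n_i and n'_j
C_ij := number of equal pairs with one element from each multiset
OUTPUT (M * C_ij - n_i * n'_j) / ((M - 1) * m)
```

If either router overflows, the estimate for the pair is zero.

### 3.2 Accuracy of Compressed CRS

**Theorem 1.** *In regime (1) and the blind setting, for any known loads, compressed CRS with $B$ exported bits achieves*

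$$\mathrm E\|\hat P-P\|^2\le(2+o(1))\,\frac{\log\ell+\log\log\ell+O(1)}{B}.$$

*A two-round interactive scheme achieves half of this bound.*

*Proof.* Take $m$ as large as the budget permits. The bit counts below show that $m/\ell^2\to\infty$, so $\varepsilon\to0$.

First ignore the caps. Let $T_{ij}$ be the number of sampled flows from $i$ to $j$, and let $T=\sum T_{ij}$. Flows are sampled independently, so $T_{ij}/m$ has mean $P_{ij}$, and the variances of these ratios sum to at most $1/m$.

Given the sample, the cells are independent and uniform on $[M]$. The difference $C_{ij}-T_{ij}$ counts collisions among $n_in'_j-T_{ij}$ ordered pairs of distinct flows. Hence $\hat P_{ij}$ has conditional mean $T_{ij}/m$. Each unordered pair occurs at most twice, and collisions of different unordered pairs are pairwise independent. The conditional variance of $\hat P_{ij}$ is therefore at most

$$\frac{2(n_in'_j-T_{ij})}{(M-1)m^2}.$$

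The numerators sum to $2T(T-1)$, whose mean is at most $2m^2$. So the uncapped error is at most $(1+2/\log\ell)/m$.

By Bernstein's inequality, a router overflows with probability at most $\exp(-\varepsilon^2m/(3\ell))=m^{-3}$. Since $\|P\|^2\le1$, the caps add at most $2\ell m^{-3}=o(1/m)$ to the error.

A router with cap $k$ has $\binom{M+k}{k}+1$ possible messages. The caps on one side sum to at most $\bar k=\lfloor(1+2\varepsilon)m\rfloor$. By Vandermonde's identity, that side sends at most

$$\ell+\log\binom{\ell M+\bar k}{\bar k}\le\ell+\bar k\log\Big(e\big(1+\ell M/m\big)\Big)$$

bits, which is $(1+o(1))\,m(\log\ell+\log\log\ell+O(1))$. Adding the two sides proves the first claim.

For the second claim, the ingress routers post their messages. Egress $j$ then posts only $n'_j$ and $C_{1j},\dots,C_{\ell j}$, or an overflow flag. This second round costs $O(\ell^2\log m)=o(m\log\ell)$ bits. ∎

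## 4 Lower Bounds for Arbitrary Schemes

**Theorem 2.** *Let $\ell$ divide $N$. Put $m=B/(2\sigma_\ell)$ for sketching schemes and $m=B/\tau_\ell$ for interactive schemes. Every scheme, even in the pooled setting, satisfies*

$$\sqrt{\text{risk}}\ \ge\ \frac{v}{\big(m^{1/3}+(4\pi\ell)^{2/3}\big)^{3/2}}-3\sqrt{\frac{\ell}{N}}.$$

*In regime (1), the risk is therefore at least $(1-o(1))\,2v^2\sigma_\ell/B$ for sketching schemes and $(1-o(1))\,v^2\tau_\ell/B$ for interactive schemes.*

*Remark:* No limit is placed on the memory or computation of the routers. By giving all flows the same size, one obtains the same bounds for the normalized traffic matrix.

We first estimate the two constants. We then bound the Fisher information of the messages at $P=U$, and finally convert this into a bound on the risk.

### 4.1 The Two Constants

The first lemma is known [8], and we include a short proof.

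**Lemma 1.** *If $p$ is a distribution on $[\ell]$ and $\delta=\|p-u\|/\sqrt v$, then $D(p\|u)\ge R(\delta)$.*

*Proof.* The cases $\delta\in\{0,1\}$ are immediate. Otherwise let $p^*=(1-\delta)u+\delta e_1$, whose entries take the values $x_+=1/\ell+v\delta$ and $x_-=(1-\delta)/\ell$. By Cauchy–Schwarz, $p_i-1/\ell=\langle p-u,e_i-u\rangle\le v\delta$, so $p_i\le x_+$.

Let $q$ be the quadratic that meets $x\ln x$ at $x_+$ and is tangent to it at $x_-$. The interpolation remainder is a negative multiple of $(x-x_-)^2(x-x_+)$, because $x\ln x$ has negative third derivative. Thus $x\ln x\ge q(x)$ on $[0,x_+]$. Since $p$ and $p^*$ have the same sum and the same sum of squares,

$$\sum p_i\ln p_i\ge\sum q(p_i)=\sum q(p_i^*)=\sum p_i^*\ln p_i^*.\qquad∎$$

**Lemma 2.** *We have $\tau_2=1/(2\ln2)$ and $\tau_\ell=\frac{(\ell-1)^2}{\ell(\ell-2)}\log(\ell-1)$ for $\ell\ge3$. For all $\ell\ge2$,*

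$$0.72\log\ell\le\tau_\ell\le\sigma_\ell<\log\ell\qquad\text{and}\qquad\sigma_\ell\ge0.99\log\ell.$$

*Proof.* The quantity $R(\delta)$ is the divergence between Bernoulli laws with means $\mu+t$ and $\mu$, where $\mu=1/\ell$ and $t=v\delta$. Hoeffding [9, Theorem 1] shows that this divergence, in nats, is at least $\frac{t^2}{1-2\mu}\ln\frac{1-\mu}{\mu}$ for $\mu<1/2$, and at least $2t^2$ for $\mu=1/2$. The first bound is an equality at $t=1-2\mu$, and the second is tight as $t\to0$. This gives the formula for $\tau_\ell$.

We have $\tau_2>0.721$ and $\tau_3=4/3$, while $\tau_\ell\ge\log(\ell-1)\ge0.79\log\ell$ for $\ell\ge4$. Clearly $\tau_\ell\le\sigma_\ell$. Also $\sigma_\ell<R(1)=\log\ell$, because $R$ has infinite slope at $1$.

For the last claim, let $\phi=\ell\ln\ell/(\ell-1)$, $a\ge2$ and $w=e^{-a\phi}$. Compare $p^*$ with the distribution proportional to $(1,w,\dots,w)$. By Gibbs' inequality, the entropy of $p^*$ is at most $(\ell-1)w+v(1-\delta)\ln(1/w)$ nats. Hence

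$$\frac{R(\delta)}{\log\ell}\ge1-a(1-\delta)-\frac{\ell e^{-a\phi}}{\phi}\ge1-a(1-\delta)-\frac{4^{-a}}{\ln2}. \tag{2}$$

The second step holds because $d\phi/d\ell=(\ell-1-\ln\ell)/(\ell-1)^2\ge1/(2\ell)$, so that $\ell e^{-a\phi}/\phi$ decreases in $\ell$.

Use $a=3$ on $[0.85,0.96]$ and $a=3.7$ on $[0.96,1]$. At the four endpoints, the right side of (2) exceeds $0.527$, $0.857$, $0.843$ and $0.991$, while $0.99\delta^4$ is at most $0.517$, $0.841$, $0.841$ and $0.99$. By convexity of $\delta^4$, we get $R(\delta)\ge0.99\delta^4\log\ell$ on $[0.85,1]$. For $\delta\le0.85$, this bound follows from $R(\delta)\ge0.72\delta^2\log\ell$. ∎

### 4.2 Fisher Information of a Transcript

In this subsection and the next, $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$ are independent and uniform on $[\ell]^n$. They list the ingress and egress routers of $n$ flows. Put

$$a_t=e_{X_t}-u,\qquad b_t=e_{Y_t}-u,\qquad S=\sum_{t=1}^n a_tb_t^{\top}.$$

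Up to scaling, $S$ is the score for estimating $P$ at $P=U$.

For any finite random variable $\Pi$, let $\bar a_t=\mathrm E[a_t\mid\Pi,X_{<t}]$ and $\delta_t=\|\bar a_t\|/\sqrt v$. The conditional law of $X_t$ given $(\Pi,X_{<t})$ is $u+\bar a_t$. The chain rule and Lemma 1 therefore give

$$\sum_t\mathrm E\,R(\delta_t)\le I(X;\Pi). \tag{3}$$

**Lemma 3.** *If $\Pi$ is the transcript of a deterministic $B$-bit protocol between a party holding $X$ and a party holding $Y$, then $\mathrm E\|\mathrm E[S\mid\Pi]\|^2\le v^2B/\tau_\ell$.*

*Proof.* We condition on the two inputs in opposite orders, a device also used in [6]. Let

$$\bar b_t=\mathrm E[b_t\mid\Pi,Y_{>t}],\qquad \xi_t=(a_t-\bar a_t)(b_t-\bar b_t)^{\top}.$$

Given $\Pi$, the inputs $X$ and $Y$ remain independent, and the vectors $a_t-\bar a_t$ are martingale differences. So the $\xi_t$ have conditional mean zero and are mutually orthogonal. Moreover,

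$$\mathrm E[\langle a_sb_s^{\top},\xi_t\rangle\mid\Pi]=\mathrm E[\langle a_s,a_t-\bar a_t\rangle\mid\Pi]\cdot\mathrm E[\langle b_s,b_t-\bar b_t\rangle\mid\Pi].$$

The first factor vanishes for $s<t$, and the second vanishes for $s>t$. For $s=t$ the product is $\mathrm E[\|\xi_t\|^2\mid\Pi]$. Expanding $\mathrm E\|S-\mathrm E[S\mid\Pi]-\sum_t\xi_t\|^2\ge0$ now yields

$$\mathrm E\|\mathrm E[S\mid\Pi]\|^2\le\mathrm E\|S\|^2-\sum_t\mathrm E\|\xi_t\|^2.$$

Here $\mathrm E\|S\|^2=nv^2$, and

$$\mathrm E[\|\xi_t\|^2\mid\Pi]=\big(v-\mathrm E[\|\bar a_t\|^2\mid\Pi]\big)\big(v-\mathrm E[\|\bar b_t\|^2\mid\Pi]\big).$$

Applying (3), and its analogue for $Y$ in reverse order, we obtain

$$\mathrm E\|\mathrm E[S\mid\Pi]\|^2\le v\sum_t\mathrm E\big(\|\bar a_t\|^2+\|\bar b_t\|^2\big)\le\frac{v^2}{\tau_\ell}\big(I(X;\Pi)+I(Y;\Pi)\big).$$

Since $X$ and $Y$ are independent, the two informations sum to at most $I(X,Y;\Pi)\le B$. ∎

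### 4.3 Fisher Information of Sketches

Simultaneous messages are useful only to the extent that both sides describe the same combinations of flows. A message may describe arbitrary combinations, so we must control a whole matrix of covariances, including its off-diagonal entries.

**Lemma 4.** *Let $\Pi$ be a function of $X$, and let $\mu_t=\mathrm E[a_t\mid\Pi]$. The $n\times n$ matrix $K_{st}=\mathrm E\langle\mu_s,\mu_t\rangle/v$ satisfies*

$$\|K\|^2\le I(X;\Pi)/\sigma_\ell .$$

*Proof.* We begin with a scalar bound. Let $f(z)=(1-e^{-z})^2$ for $z\ge0$, and let $z_*$ be the positive root of $e^z=1+2z$. Then $1<z_*<1.27$, and so $\kappa_*:=1-e^{-z_*}=2z_*/(1+2z_*)<0.72$.

The sign of $zf'(z)-f(z)$ is that of $1+2z-e^z$, and $f$ is concave beyond $\ln2$. Define $F(z)=f(z_*)z/z_*$ for $z\le z_*$ and $F(z)=f(z)$ for $z\ge z_*$. It follows that $F$ is concave and $F\ge f$. For $z\le z_*$, concavity gives $1-e^{-z}\ge\kappa_*z/z_*$. Consequently, for all $z\ge0$,

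$$F(z)\le\psi(1-e^{-z}),\qquad\text{where }\psi(\kappa)=\max(0.72\kappa,\kappa^2).$$

The function $\psi$ is increasing and convex on $[0,1]$. By the definition of $\sigma_\ell$ and the bound $\tau_\ell\ge0.72\sigma_\ell$ from Lemma 2,

$$\psi(\delta^2)\le R(\delta)/\sigma_\ell. \tag{4}$$

We now turn to $K$. It is a Gram matrix, and $I-K$ is the Gram matrix of the random vectors $(a_t-\mu_t)/\sqrt v$. Fix $0<\gamma<1$ and put $\Sigma=I-\gamma K$. Its eigenvalues $\lambda_i$ lie in $(0,1]$. Write $\Sigma=CC^{\top}$ with $C$ lower triangular.

The pivot $C_{tt}^2$ is the minimum of $c^{\top}\Sigma c$ over vectors with $c_t=1$ and $c_s=0$ for $s>t$. For such a vector, $\sum_sc_s(a_s-\mu_s)$ equals $a_t$ minus a function of $(\Pi,X_{<t})$. Hence

$$c^{\top}\Sigma c\ge c^{\top}(I-K)c\ge\mathrm E\|a_t-\bar a_t\|^2/v=1-\mathrm E\,\delta_t^2.$$

This shows that $0\le1-C_{tt}^2\le\mathrm E\,\delta_t^2$.

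Weyl's inequality [17] states that, for an invertible matrix, the logarithms of the singular values majorize the logarithms of the absolute eigenvalues. Applied to $C$, it shows that $(-\ln\lambda_i)_i$ majorizes $(-\ln C_{tt}^2)_t$. Since $F$ is concave, Karamata's inequality gives

$$\gamma^2\|K\|^2=\sum_i f(-\ln\lambda_i)\le\sum_iF(-\ln\lambda_i)\le\sum_tF(-\ln C_{tt}^2)\le\sum_t\psi(\mathrm E\,\delta_t^2).$$

By Jensen's inequality, (4) and (3), the last sum is at most $I(X;\Pi)/\sigma_\ell$. Let $\gamma\to1$. ∎

**Lemma 5.** *Let $\Pi=(\Pi_1,\Pi_2)$, where $\Pi_1$ is a $B_1$-bit function of $X$, $\Pi_2$ is a $B_2$-bit function of $Y$, and $B_1+B_2\le B$. Then $\mathrm E\|\mathrm E[S\mid\Pi]\|^2\le v^2B/(2\sigma_\ell)$.*

*Proof.* Let $K$ and $K'$ be the matrices of Lemma 4 for the two messages. By independence, $\mathrm E[S\mid\Pi]=\sum_t\mathrm E[a_t\mid\Pi_1]\,\mathrm E[b_t\mid\Pi_2]^{\top}$. Its expected squared norm is

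$$v^2\langle K,K'\rangle\le v^2\|K\|\,\|K'\|\le v^2\sqrt{B_1B_2}/\sigma_\ell\le v^2B/(2\sigma_\ell).\qquad∎$$

### 4.4 From Fisher Information to Risk

*Proof of Theorem 2.* Fix the labels to be $1,\dots,N$, and regard each side of the network as one party. We first treat a statistical problem in which the pairs $(X_t,Y_t)$ are drawn independently from an unknown matrix.

Let $H$ be the orthogonal projection onto $u^\perp$, so that $He_i=e_i-u$. Fix $0<\eta<1$, put $r=\eta/(4\ell^2)$, and define

$$P_\theta=U+H\theta H,\qquad\theta\in[-r,r]^{\ell\times\ell}.$$

The entries of $H\theta H$ are at most $4r$ in absolute value. Thus $P_\theta$ is a probability matrix with uniform marginals, and $P_\theta\ge(1-\eta)U$ entrywise.

Draw the entries of $\theta$ independently with density $r^{-1}\cos^2(\pi x/2r)$, which has Fisher information $\pi^2/r^2$. Call the joint density $w$. To bound the average error for estimating $P_\theta$, we may fix the random bits of the scheme. Let $p_\theta$ be the law of its transcript $\Pi$.

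We reduce every $\theta$ to the point $U$, adapting the correlation shift of [6]. The matrix $Q=(P_\theta-(1-\eta)U)/\eta$ is a probability matrix, and for any matrix $\Delta$ and small $\epsilon$,

$$P_{\theta+\epsilon\Delta}=\eta Q+(1-\eta)\Big(U+\frac{\epsilon}{1-\eta}H\Delta H\Big).$$

Generate each flow by first choosing a component of this mixture. Let $\Omega$ record the flows that chose $Q$, together with their endpoints. Let $S$ be the sum of $a_tb_t^{\top}$ over the remaining flows. At $\epsilon=0$, the log-probability of the complete outcome has derivative $\ell^2\langle\Delta,S\rangle/(1-\eta)$. Therefore

$$\nabla_\theta\ln p_\theta(\Pi)=\frac{\ell^2}{1-\eta}\,\mathrm E[S\mid\Pi].$$

Given $\Omega$, the remaining endpoints are independent and uniform, and $\Pi$ is a protocol of the same kind on them. Jensen's inequality and Lemma 3 or Lemma 5 give

$$\mathrm E\|\nabla_\theta\ln p_\theta(\Pi)\|^2\le\frac{\ell^4v^2m}{(1-\eta)^2}. \tag{5}$$

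Next we apply the van Trees argument [5]. The density $w$ vanishes on the boundary of the cube, and the map $\theta\mapsto H\theta H$ has trace $(\ell-1)^2$. Integration by parts gives

$$\mathrm E\big\langle\hat P-P_\theta,\ H\,\nabla_\theta\ln\big(w(\theta)p_\theta(\Pi)\big)\,H\big\rangle=(\ell-1)^2.$$

The gradients of $\ln w$ and $\ln p_\theta$ are uncorrelated, because the latter has mean zero given $\theta$. Also $\mathrm E\|H(\nabla\ln w)H\|^2=(\ell-1)^2\pi^2/r^2$. By Cauchy–Schwarz and (5),

$$\mathrm E\|\hat P-P_\theta\|^2\ge\frac{v^2}{m/(1-\eta)^2+(4\pi\ell)^2/\eta^2}.$$

Choosing $\eta/(1-\eta)=((4\pi\ell)^2/m)^{1/3}$, we obtain

$$\mathrm E\|\hat P-P_\theta\|^2\ge\frac{v^2}{\big(m^{1/3}+(4\pi\ell)^{2/3}\big)^3}. \tag{6}$$

Finally, take a scheme for balanced inputs. Given independent pairs, each side reassigns as few flows as possible to balance its own loads, and then the scheme is run. If the loads on a side were $N_1,\dots,N_\ell$, it reassigns $\frac12\sum_i|N_i-N/\ell|$ flows. The second moment of this number is at most $\ell N/4$.

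Each reassignment moves the empirical matrix by at most $\sqrt2/N$. The original empirical matrix is within $1/\sqrt N$ of $P_\theta$ in root mean square. So the root mean square error for $P_\theta$ is at most

$$\sqrt{\text{risk}}+\frac{1+\sqrt{2\ell}}{\sqrt N}\le\sqrt{\text{risk}}+3\sqrt{\ell/N}.$$

Together with (6), this proves the inequality. In regime (1), Lemma 2 gives $m/\ell^2\to\infty$ and $N/(\ell m)\to\infty$, and the asymptotic statements follow. ∎

**Corollary 1.** *Suppose that (1) holds and $\ell\to\infty$. In each of the three settings, the least risk is $(2+o(1))(\log\ell)/B$ for sketching schemes and $(1+o(1))(\log\ell)/B$ for interactive schemes. Compressed CRS with pairwise decoding attains the first value.*

*Proof.* By Lemma 2, both constants lie between $\log(\ell-1)$ and $\log\ell$. Combine Theorems 1 and 2. ∎

## 5 Networks of Fixed Size

We now examine how tight Theorem 2 is when $\ell$ does not grow. The schemes in this section use exhaustive search and serve only to identify the limits.

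**Theorem 3.** *In regime (1), the following risks are achievable up to a factor $1+o(1)$:*

1. *$2v^2(\log\ell)/B$, by sketching in the listed setting;*
2. *$2v^2\sigma_\ell/B$, by sketching in the pooled setting, for fixed $\ell$;*
3. *$v^2\tau_\ell/B$, by two rounds of interaction in the listed setting, for fixed $\ell$.*

*Remark:* By Theorem 2 and Lemma 2, the last two values are optimal, and the first is within a factor $1/0.99$ of optimal.

*Proof.* (1) Publicly sample $m$ flows with replacement. Their endpoints are independent draws from $P$, and balance gives $\mathrm E\,a_tb_t^{\top}=P-U$. So the estimate $U+m^{-1}\sum_ta_tb_t^{\top}$ has risk at most $v^2/m$.

The endpoints are conveyed by Slepian–Wolf binning [16]. Let $k=(1+2\varepsilon)m/\ell$, with $\varepsilon$ as in Section 3. Except with probability $O(m^{-2})$, no router owns more than $k$ sample positions. Each router sends an independent random hash of its set of positions, of length $\lceil k\log\ell+3\log m\rceil$. For each side, the collector picks an assignment of positions to routers that is consistent with all the hashes.

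At most $\ell^{k|J|}$ assignments differ from the true one exactly at a given set $J$ of routers. Hence a wrong assignment is consistent with probability at most $\sum_{J\ne\emptyset}m^{-3|J|}=O(m^{-2})$. The loss is bounded, so failures add $o(1/m)$ to the risk. The total cost is $(2+o(1))m\log\ell$ bits.

(2) Fix $\delta\in(0,1]$ and sample as before. We use channel simulation as in [3]. For the ingress side, the shared randomness supplies an integer $d\sim\mathrm{Bin}(m,v(1-\delta))$ and a sequence of uniform words in $[\ell]^m$. That side sends the index of the first word at Hamming distance exactly $d$ from $(X_1,\dots,X_m)$. The chosen word is distributed as if each $X_t$ were independently kept with probability $\delta$ and otherwise replaced by a uniform symbol.

Except with probability $e^{-\Omega(m^{1/3})}$, the ratio $d/m$ is within $m^{-1/3}$ of its mean. In that case each word qualifies with probability $2^{-mR(\delta)-o(m)}$. Thus $mR(\delta)+o(m)$ bits suffice for the index, except with probability $o(1/m)$, in which case a default index is sent. The egress side does the same independently.

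Let $\tilde a_t$ and $\tilde b_t$ be the centered indicator vectors of the two chosen words. Ignoring failures, the matrices $\tilde a_t\tilde b_t^{\top}$ are independent, with squared norm $v^2$ and mean $\delta^2(P-U)$. The bounded estimate

$$U+\frac1{m\delta^2}\sum_t\tilde a_t\tilde b_t^{\top}$$

therefore has risk at most $(1+o(1))v^2/(m\delta^4)$, with $B=(2+o(1))mR(\delta)$. Optimize over $\delta$.

(3) Here a public word is a list of $k$ independent uniform flows. Each ingress router $i$ has its own sequence of words and its own $d\sim\mathrm{Bin}(k,v(1-\delta))$. It posts the index of the first word with exactly $d$ entries that are not its own flows. As in part (2), this takes $kR(\delta)+o(k)$ bits, with negligible failure probability.

The entries of the chosen word are independent. Each is distributed as a uniform flow of router $i$ with probability $\delta$, and as a uniform flow of the whole network otherwise. The egress routers then post their counts in all $\ell$ chosen words, using $O(\ell^2\log k)$ bits.

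Let $\beta_i$ be the average of the vectors $e_Y-u$ over word $i$, where $Y$ is the egress of an entry. Then $\mathrm E\,\beta_i^{\top}$ is $\delta\ell$ times row $i$ of $P-U$, and $\beta_i$ has total variance at most $v/k$. The $\beta_i$ are independent. Ignoring failures, the estimate

$$U+\frac1{\ell\delta}\sum_i(e_i-u)\beta_i^{\top}$$

is thus unbiased, with risk at most $v^2/(\ell k\delta^2)$. Since $B=(1+o(1))\ell kR(\delta)$, taking the infimum over $\delta$ completes the proof. ∎

**Corollary 2.** *Two parties hold the two coordinates of $n\ge2k$ independent pairs of unbiased signs with unknown correlation $\rho\in[-1,1]$. Each sends $k$ bits simultaneously to a referee, and all three share randomness. As $k\to\infty$, the minimax mean squared error for $\rho$ is $(\sigma_2+o(1))/k$, where $0.99\le\sigma_2<1$.*

*Proof.* Take $\ell=2$ and $B=2k$. The entries of $P$ are $(1\pm\rho)/4$, so $\|\hat P-P\|^2=(\hat\rho-\rho)^2/4$. The lower bound is (6), which holds for any number of pairs.

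For the upper bound, run scheme (2) of Theorem 3 on the first $m$ pairs. The optimal $\delta$ satisfies $\delta^2\ge\tau_2/\sigma_2>0.72$. Hence $R(\delta)\ge\tau_2\delta^2>1/2$, and $m\le2k$ pairs suffice. ∎

Numerically, $\sigma_2\approx0.9937$. Sending $k$ raw signs, which has asymptotic error $1/k$, is therefore suboptimal, but only by about $0.6\%$.

## 6 Related Work

CRS is due to Li, Church and Hastie [10]. Zhao et al. [18] applied it to origin-destination measurement and proved it unbiased, without giving a lower bound. Compressed CRS is close to the sampled bitmaps of [19], to $b$-bit minwise hashing [11], and to the summary in [14]. FlowRadar [12] decodes the tables of several switches jointly, with the different goal of recovering every flow.

Pagh, Stöckel and Woodruff [14] proved lower bounds, with unspecified constants, for arbitrary summaries used to estimate one intersection. Cohen, Katzir and Yehezkel [4] computed the Cramér–Rao bound for one intersection from a prescribed sketch. Neither result covers a collector that also hears from routers whose inputs are tied to the queried pair.

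The closest work is that of Hadar, Liu, Polyanskiy and Shayevitz [6]. They showed that $k$ bits of interaction estimate a binary or Gaussian correlation with minimax error $(1+o(1))/(2k\ln2)$. This is the constant $\tau_2$, and our interactive bound adapts their tensorization and shifting ideas to a matrix parameter. Liu [13] showed that interaction removes a logarithmic factor when one estimates the joint probability of two rare events. Corollary 1 shows that for a whole matrix the logarithm survives any amount of interaction.

Estimation from two separately compressed sources is a long-standing problem, surveyed by Han and Amari [7]. Amari [1] studied whether sending raw symbols is best for a binary correlation, within the class of linear-threshold encoders. Corollary 2 settles the asymptotic minimax form of that question for arbitrary encoders with shared randomness. Rahmani et al. [15] obtained nearly order-optimal bounds for covariance matrices whose coordinates are split between agents. Barnes, Han and Özgür [2] combined Fisher information with the van Trees inequality in the case where each party sees whole samples. We are not aware of an earlier version of Lemma 4, or of earlier minimax results with the constants $\sigma_\ell$, or $\tau_\ell$ for $\ell\ge3$.

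## 7 Conclusions

We have determined the leading-order cost of measuring the flow matrix of a large balanced network in regime (1). A sampled flow costs about $\log\ell$ bits at each end, and no other sketch or decoder reduces the worst-case squared error at a lower price. Interaction saves the cost of one end.

Two gaps remain. For fixed $\ell$, we do not know the exact constants in the blind setting, and the sketching constant in the listed setting is determined only to about one percent. We also do not know whether the $\log\log\ell$ term of Theorem 1, which pays for matching flows without a public list, is necessary.
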